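# A Sharp Angular Condition for Total Variation Based Interior Tomography of a Centered Disk

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Wang showed that a piecewise constant region of interest (ROI) is recovered by total variation (TV) minimization when every line through it is measured. Here we determine which view angles are really needed. We consider noise-free parallel-beam data, an object in the unit disk, a concentric ROI of radius $a<1$, and an arbitrary set of views. Let $\gamma\in[0,\pi]$ be the largest gap between accumulation directions of the views. We prove that minimizing the TV over the concentric disk of radius $r\le a$ recovers every object that is piecewise constant there if and only if
$$(1-r^2)\cos^2(\gamma/2)\ge 1-a^2 .$$
Thus, for a suitable $r$, any scan longer than $\pi-2\arcsin a$ suffices, and so do certain countable sets of views with finitely many accumulation directions. If $\gamma>2\arcsin a$, no method recovers all such objects. Under the displayed condition, we also characterize all objects of bounded variation that are recovered. With a known $L^2$ bound, reconstructions of these objects from finitely many noisy views converge as the views are added and the noise tends to zero.

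## Keywords

Computed tomography (CT); interior tomography; limited-angle data; total variation; wave equation

## I. Introduction

The line integrals through an interior ROI do not determine the image in it (Natterer, 2001). Uniqueness is restored if a sub-region is known (Ye *et al.*, 2007; Kudo *et al.*, 2008). Yu and Wang (2009) replaced this knowledge by sparsity: their main theorem says that TV minimization reconstructs a piecewise constant ROI exactly. The argument was completed by Yu *et al.* (2009) and Han *et al.* (2009). It has been extended to piecewise polynomials (Yang *et al.*, 2010), generalized splines (Ward *et al.*, 2015), and images that are piecewise constant on only part of the ROI (Kudo, 2019). Stability was studied by Katsevich *et al.* (2012), and uniqueness outside the ROI by Klann *et al.* (2015) and Ilmavirta and Mönkkönen (2020).

These results use all view angles. Even the limited-angle theorem of Ye *et al.* (2008) requires a 180° scan of a known sub-region, and few-view interior reconstruction has mainly been studied numerically (see Wang and Yu, 2013). For untruncated projections the angular requirement is classical: every infinite set of views determines a compactly supported object, and no finite set does (Smith *et al.*, 1977). To our knowledge, the corresponding requirement for interior tomography has not been found.

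In this paper we find it for TV minimization, in the concentric parallel-beam setting of Yu and Wang's analysis. To each set of views we attach an explicit intersection of ellipses, called the core. The measured data determine all line integrals through the core, including those in directions that were never scanned. TV minimization over an open set is exact for all piecewise constant objects precisely when that set lies in the core. The theorem of Yu and Wang is the case of complete angular coverage, in which the core is the whole ROI.

Ellipses also govern the recent theorem of Hägg (2026). For bounded open convex sets, he showed by operator theory that the interior problem with all directions is non-unique exactly when an ellipse fits between the ROI and the support. Our question concerns missing directions, and our main tool is a wave equation in one extra variable. We borrow this device from Dyson's (1958) work on causal commutators.

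Section II contains the exactness theorems. Section III treats finitely many noisy views, and Section IV discusses limitations.

## II. Theoretical Analysis

Let $B_r$ be the open disk of radius $r$ about the origin. Put $\Omega=B_1$, fix $0<a<1$, and write $\alpha=\arcsin a$. An object is a real function $f\in L^1(\Omega)$, extended by zero. Its Radon transform
$$Rf(\theta,s)=\int f(s\theta+t\theta^\perp)\,dt \tag{1}$$
is defined for every $\theta\in S^1$ and almost every $s$, and $\|Rf(\theta,\cdot)\|_{L^1}\le\|f\|_{L^1}$.

Let $\Theta=-\Theta$ be any subset of $S^1$. The *data* of $f$ are the functions $Rf(\theta,\cdot)$ on $(-a,a)$, for $\theta\in\Theta$. An object with zero data is a *null function*. Let $\Theta'$ be the compact set of accumulation points of $\Theta$, and let $\gamma$ be the length of the longest arc of $S^1\setminus\Theta'$. We set $\gamma=0$ if $\Theta$ is dense and $\gamma=\pi$ if $\Theta$ is finite.

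For a nonempty open set $V\subset B_a$, let $TV_V(u)=|Du|(V)$, with the value $+\infty$ if $u\notin BV(V)$. We study the problem
$$\text{minimize } TV_V(u)\ \text{ over all } u\in L^1(\Omega)\text{ with the same data as } f. \tag{2}$$
For $f\in BV(V)$, the measure $Df$ is the sum of an absolutely continuous part $\nabla f\,dx$ and a singular part $D^sf$, and
$$TV_V(f)=\int_V|\nabla f|\,dx+|D^sf|(V) \tag{3}$$
(Ambrosio *et al.*, 2000). We call $f$ *piecewise constant on $V$* if $f\in BV(V)$ and $\nabla f=0$ almost everywhere in $V$. This includes every image made of finitely many constant sub-regions whose boundaries have finite length. Our counterexamples will be of this narrower kind.

Define
$$Y=\{y\in\overline\Omega:\ |y\cdot\theta|\le\sqrt{1-a^2}\ \text{ for all }\theta\in\Theta'\},\qquad E_y=(I-yy^T)^{1/2}\,\overline\Omega . \tag{4}$$
The set $E_y$ is a filled ellipse with semi-axes $1$ and $\sqrt{1-|y|^2}$, degenerate if $|y|=1$. Its support function is $\sqrt{1-(y\cdot\theta)^2}$. The *core* is the open, convex, symmetric set
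$$C=\operatorname{int}\bigcap_{y\in Y}E_y . \tag{5}$$

### Lemma 2.1

*We have $C\subset B_a$. For $0<r\le a$, the inclusion $B_r\subset C$ holds if and only if*
$$(1-r^2)\cos^2(\gamma/2)\ge1-a^2. \tag{6}$$
*The core is nonempty if and only if $\gamma<2\arcsin a$.*

**Proof**—The set $Y$ contains every $y$ of length $\sqrt{1-a^2}$, which gives $C\subset B_a$. The inclusion $B_r\subset C$ means that $1-r^2\ge|y|^2$ for all $y\in Y$.

If $\gamma=\pi$, then $Y$ contains a unit vector, $C$ is empty, and Eq. (6) fails. If $\gamma<\pi$, the minimum over unit vectors $e$ of $\max_{\theta\in\Theta'}|e\cdot\theta|$ is $\cos(\gamma/2)$. Hence
$$\max_{y\in Y}|y|=\min\Big\{1,\ \frac{\sqrt{1-a^2}}{\cos(\gamma/2)}\Big\},$$
which gives Eq. (6). Finally, $C$ is nonempty exactly when it contains some $B_r$, that is, when $\cos(\gamma/2)>\cos\alpha$. ∎

Our first goal is to fill in the missing views through the core. Let $g\in C_c^\infty(\Omega)$, and lift it to the unit sphere $S^2$ by
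$$G(X)=|X_3|\,g(X_1,X_2).$$
This function is smooth, because it vanishes near the equator. We identify $S^1$ with the equator and write $d$ for the spherical distance. For $\omega\in S^2$ and $|\tau|<\pi/2$, put
$$U(\omega,\tau)=\frac12\int_0^{2\pi}G\big(\omega\sin\tau+(e_1\cos\psi+e_2\sin\psi)\cos\tau\big)\,d\psi, \tag{7}$$
where $e_1,e_2$ is any orthonormal basis of $\omega^\perp$. The function $U$ is smooth. The equation in the next lemma is the classical Darboux equation for circular means on the sphere.

### Lemma 2.2

*The function $U$ is even in $\omega_3$, satisfies $U(\theta,\tau)=Rg(\theta,\sin\tau)$ for $\theta\in S^1$, and solves*
$$U_{\tau\tau}-\tan\tau\;U_\tau=\Delta_\omega U. \tag{8}$$

**Proof**—Evenness is inherited from $G$. With $s=\omega\cdot X$, the area element of $S^2$ is $dA=ds\,d\psi$. Hence, for $\Phi\in C_c^\infty(-1,1)$,
$$\int_{S^2}G(X)\Phi(\omega\cdot X)\,dA=2\int_{-1}^1U(\omega,\arcsin s)\Phi(s)\,ds. \tag{9}$$
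On each hemisphere, $|X_3|\,dA=dX_1dX_2$. For $\omega=\theta\in S^1$, the left side of Eq. (9) therefore equals
$$2\int g(x)\Phi(\theta\cdot x)\,dx=2\int Rg(\theta,s)\Phi(s)\,ds .$$
This identifies $U$ on the equator.

Next, $\Delta_\omega[\Phi(\omega\cdot X)]=(L\Phi)(\omega\cdot X)$, where $L=\partial_s(1-s^2)\partial_s$. Applying $\Delta_\omega$ to Eq. (9) and integrating by parts in $s$ gives $\Delta_\omega U=LU$. The substitution $s=\sin\tau$ turns $L$ into $\partial_\tau^2-\tan\tau\,\partial_\tau$. ∎

A wave that vanishes to infinite order along a time segment vanishes in the double cone over that segment. This classical principle is usually named after Ásgeirsson. We prove the version that we need.

### Lemma 2.3

*Let $g\in C_c^\infty(\Omega)$ be a null function, and let $\theta_0\in\Theta'$. Then $U(\omega,\tau)=0$ whenever $d(\omega,\theta_0)+|\tau|<\alpha$.*

**Proof**—First, we show that all derivatives of $U$ vanish on $\{\theta_0\}\times(-\alpha,\alpha)$. Use the longitude $\varphi$ and the latitude $\lambda$, with $\theta_0$ at $\varphi=\lambda=0$, and set $u_k(\varphi,\tau)=\partial_\lambda^kU|_{\lambda=0}$. Call a function of $(\varphi,\tau)$ flat if it vanishes with all its derivatives for $\varphi=0$, $|\tau|<\alpha$.

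For each such $\tau$, the zeros of $u_0(\cdot,\tau)$ accumulate at $0$, by Lemma 2.2. Taylor's theorem shows that all its $\varphi$-derivatives vanish there, so $u_0$ is flat. By evenness, $u_1=0$. Eq. (8) reads
$$U_{\lambda\lambda}=\tan\lambda\;U_\lambda-\frac{U_{\varphi\varphi}}{\cos^2\lambda}+U_{\tau\tau}-\tan\tau\;U_\tau .$$
Differentiating $k$ times at $\lambda=0$ expresses $u_{k+2}$ as a linear combination, with smooth coefficients, of $u_0,\dots,u_{k+1}$ and their derivatives. By induction every $u_k$ is flat, as required.

Second, take geodesic polar coordinates $(\rho,\psi)$ about $\theta_0$. Let $v(\rho,\tau)$ be the coefficient of $\cos m\psi$ or of $\sin m\psi$ in the Fourier series of $U$. Then
$$v_{\rho\rho}=v_{\tau\tau}-\tan\tau\;v_\tau-\cot\rho\;v_\rho+\frac{m^2}{\sin^2\rho}\,v. \tag{10}$$
Fix $0<\beta<\alpha$. For $0<\rho<\beta$, define
$$H=v_\rho^2+v_\tau^2+\frac{v^2}{\rho^2},\qquad \mathcal E(\rho)=\int_{|\tau|\le\beta-\rho}H\,d\tau .$$
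By Eq. (10),
$$\partial_\rho H=2\partial_\tau(v_\rho v_\tau)-2\tan\tau\;v_\rho v_\tau-2\cot\rho\;v_\rho^2+2\Big(\frac{m^2}{\sin^2\rho}+\frac1{\rho^2}\Big)vv_\rho-\frac{2v^2}{\rho^3}.$$
The terms after the first have a sum of at most $KH/\rho$, where $K$ depends only on $m$ and $\beta$. After integration in $\tau$, the first term contributes at most $2|v_\rho v_\tau|\le H$ at each endpoint, while the motion of that endpoint contributes $-H$. Hence $\mathcal E'\le K\mathcal E/\rho$, and $\rho^{-K}\mathcal E(\rho)$ is nonincreasing.

By the first step, $\mathcal E(\rho)=O(\rho^N)$ as $\rho\to0$, for every $N$. Therefore $\mathcal E\equiv0$. Since the Fourier coefficient and $\beta<\alpha$ were arbitrary, the lemma follows. ∎

### Lemma 2.4

*Let $g\in L^1(\Omega)$ be a null function. For every $\theta\in S^1$, measured or not, $Rg(\theta,s)=0$ for almost every $s$ with*
$$|s|<b(\theta):=\min_{y\in Y}\sqrt{1-(y\cdot\theta)^2}. \tag{11}$$
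*In particular, $Rg$ vanishes on almost every line that meets $C$.*

**Proof**—Assume first that $g\in C_c^\infty(\Omega)$. Fix $\theta$ with $b(\theta)>0$ and put $\beta=\arcsin b(\theta)$. Since $\sqrt{1-a^2}\,\theta\in Y$, we have $\beta\le\alpha$.

Let $\omega=(y,\omega_3)\in S^2$ satisfy $d(\omega,\theta)<\beta$. Then $y\cdot\theta>\cos\beta$, so $y\notin Y$ by Eq. (11). Since $\Theta'=-\Theta'$, some $\theta_0\in\Theta'$ satisfies $y\cdot\theta_0>\cos\alpha$, that is, $d(\omega,\theta_0)<\alpha$. By Lemma 2.3, $U$ vanishes near $(\omega,0)$.

Thus $U$ has zero Cauchy data on the cap of radius $\beta$ about $\theta$. For $0\le\tau<\beta$, let
$$\mathcal F(\tau)=\int_{d(\omega,\theta)<\beta-\tau}\big(U_\tau^2+|\nabla_\omega U|^2\big)\,dA .$$
Eq. (8) and Green's formula give
$$\mathcal F'=2\tan\tau\int U_\tau^2\,dA+\oint\big(2U_\tau\partial_nU-U_\tau^2-|\nabla_\omega U|^2\big)\le2\tan\beta\;\mathcal F,$$
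where the integrals are over the shrinking cap and its boundary. As $\mathcal F(0)=0$, we get $\mathcal F\equiv0$. Hence $U(\theta,\tau)=U(\theta,0)=0$ for $0\le\tau<\beta$. Eq. (8) is invariant under $\tau\mapsto-\tau$, so the same holds for $|\tau|<\beta$. Lemma 2.2 now gives the claim.

For general $g$, take a mollifier $j_\varepsilon$ supported in $B_\varepsilon$ and put $g_\varepsilon(x)=(g*j_\varepsilon)((1+2\varepsilon)x)$. Then $g_\varepsilon\in C_c^\infty(\Omega)$ is a null function for the same views and the radius $(a-\varepsilon)/(1+2\varepsilon)$. As $\varepsilon\downarrow0$, the corresponding compact sets $Y_\varepsilon$ decrease to $Y$, so $b_\varepsilon(\theta)\to b(\theta)$. Also, $Rg_\varepsilon(\theta,\cdot)\to Rg(\theta,\cdot)$ in $L^1$. This proves the claim for $g$.

The last statement follows because $|x\cdot\theta|<b(\theta)$ for $x\in C$. ∎

Inside the core we are now back in the interior problem with all views. The next lemma collects facts that are essentially known in that setting (Yang *et al.*, 2010; Ilmavirta and Mönkkönen, 2020). We include a short proof for integrable functions.

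### Lemma 2.5

*Let $g\in L^1(\mathbb R^2)$ have compact support, and let $Rg$ vanish on almost every line meeting an open set $W$. Then:*

1. *$g$ agrees almost everywhere in $W$ with a real-analytic function.*
2. *If this function is constant on a line segment of positive length in $W$, the constant is zero.*
3. *If it is constant on a disk in $W$, then $g=0$ almost everywhere in $\mathbb R^2$.*

**Proof**—Let the disk of radius $\delta$ about $x_0$ lie in $W$. The function $p(\theta,s)=Rg(\theta,s+x_0\cdot\theta)$ is integrable, has compact support, and vanishes for $|s|<\delta$. Radon's inversion formula (Natterer, 2001) and an integration by parts give
$$g(x_0+x)=-\frac1{4\pi^2}\int_{S^1}\int_{|s|\ge\delta}\frac{p(\theta,s)}{(s-x\cdot\theta)^2}\,ds\,d\theta,\qquad|x|<\delta, \tag{12}$$
when $g$ is smooth. By mollification, Eq. (12) holds almost everywhere in general. Its right side is analytic, which proves part 1.

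For part 2, let $x_0$ be the midpoint of the segment and $e$ its unit direction. Denote by $F(\zeta)$ the right side of Eq. (12) at $x=\zeta e$. The denominator can vanish only for real $\zeta$ with $|\zeta|\ge\delta$. Hence $F$ is holomorphic on the connected set $\mathbb C\setminus\{\zeta\in\mathbb R:|\zeta|\ge\delta\}$, and by hypothesis it is constant there. For real $t$ and $|s|\ge\delta$ we have $|s-it\,e\cdot\theta|\ge\delta$. Dominated convergence gives $F(it)\to0$ as $t\to\infty$, so the constant is zero.

For part 3, let $x_0$ be the center of the disk. By part 2, $g$ vanishes near $x_0$. Let $\mu$ be the image of the measure $s^{-2}p\,ds\,d\theta$ under the map $(\theta,s)\mapsto\xi=\theta/s$. It is finite and compactly supported. Expanding Eq. (12) in powers of $x$ gives $\int(x\cdot\xi)^k\,d\mu(\xi)=0$ for all $x$ and all $k\ge0$. Thus all moments of $\mu$ vanish, and $\mu=0$. The map identifies only the points $(\theta,s)$ and $(-\theta,-s)$, at which $s^{-2}p$ takes equal values. Hence $p=0$ almost everywhere, and $g=0$ by the Fourier slice theorem. ∎

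We next show that the core cannot be enlarged. Two standard devices will be used.

The first is Abel inversion. If $k$ is smooth on $[0,\infty)$ and vanishes on $[c,\infty)$, then
$$w(x)=-\frac1\pi\int_{\mathbb R}k'(|x|^2+t^2)\,dt \tag{13}$$
is smooth and radial, and vanishes for $|x|^2\ge c$. Integration in polar coordinates gives $Rw(\theta,s)=k(s^2)$.

The second is the usual construction of ghosts for finitely many views. Let $q$ have compact support in $\Omega$, and let $\eta>0$. Suppose that $Rq(\theta,s)=0$ for $|s|<a+\eta$ and all $\theta\in\Theta$ other than $\pm\theta_1,\dots,\pm\theta_n$. Choose nonzero vectors $h_j\perp\theta_j$ such that $\sum|h_j|$ is smaller than both $\eta$ and $\operatorname{dist}(\operatorname{supp}q,\partial\Omega)$. Put
$$P=\prod_{j=1}^n(I-S_{h_j}),\qquad S_hq(x)=q(x-h), \tag{14}$$
with $P=I$ if $n=0$. Since $R(S_hq)(\theta,s)=Rq(\theta,s-h\cdot\theta)$, the $j$-th factor annihilates the views $\pm\theta_j$, while the other views remain zero for $|s|<a$. Thus $Pq$ is a null function.

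### Theorem 2.1

*Let $V\subset B_a$ be open and not contained in $C$. Then there are bounded nonnegative objects $f$ and $u$ with the same data such that $f$ consists of finitely many constant sub-regions bounded by elliptic arcs, $u$ is smooth in $\Omega$, and $TV_V(u)/TV_V(f)$ is as small as we please. In particular, no solution of problem (2) agrees with such an $f$ on $V$.*

**Proof**—We first choose an ellipse. Since $V$ is open and not contained in $C$, there are $y\in Y$ and $x_0\in V\setminus E_y$. For $0\le t<1$, put $M_t=(I-t^2yy^T)^{1/2}$. The continuous function $|M_t^{-1}x_0|$ is less than $1$ at $t=0$. It exceeds $1$ for $t$ near $1$, because $x_0\notin M_t\overline\Omega$ for such $t$. Fix $t\in(0,1)$ with $|M_t^{-1}x_0|=1$. For $\theta\in\Theta'$,
$$|M_t\theta|^2=1-t^2(y\cdot\theta)^2\ge1-t^2(1-a^2)>a^2 .$$
Take $\kappa<1$ so close to $1$ that $\kappa x_0\in V$ and that $M=\kappa M_t$ satisfies $|M\theta|>a$ on $\Theta'$. The ellipse $E=M\overline\Omega$ lies in $\overline{B_\kappa}$, and its boundary meets $V$.

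Choose $0<c<1$ and $\eta>0$ with $c|M\theta|>a+\eta$ on $\Theta'$. This inequality fails at only finitely many points $\pm\theta_1,\dots,\pm\theta_n$ of $\Theta$, since otherwise it would fail at an accumulation point.

Next, let $A_\varepsilon$ be the indicator of the ring $1<|x|<1+\varepsilon$. Fix a smooth function $\chi$ equal to $1$ on $[0,c^2]$ and to $0$ on $[c,\infty)$. Let $w_\varepsilon$ be given by Eq. (13) with
$$k(v)=2\chi(v)\Big(\sqrt{(1+\varepsilon)^2-v}-\sqrt{1-v}\Big),$$
understood as zero for $v\ge c$. Then $\|w_\varepsilon\|_{C^1}=O(\varepsilon)$, and $Rw_\varepsilon=RA_\varepsilon$ for $|s|\le c$.

The map $M^{-1}$ takes the line $x\cdot\theta=s$ to a line at distance $|s|/|M\theta|$ from the origin. Hence $q=(A_\varepsilon-w_\varepsilon)\circ M^{-1}$ satisfies $Rq(\theta,s)=0$ for $|s|\le c|M\theta|$. For small $\varepsilon$, it is supported in $B_{(1+\kappa)/2}$.

Choose the vectors $h_j$ in Eq. (14) independently of $\varepsilon$. By changing signs, we may place them all in one open half-plane through the origin, so that no nonempty sum of them is zero. On $\Omega$, define
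$$f=2^n+P(A_\varepsilon\circ M^{-1}),\qquad u=2^n+P(w_\varepsilon\circ M^{-1}).$$
For small $\varepsilon$ these objects are nonnegative. They have the same data, because $f-u=Pq$. Moreover, $TV_V(u)=O(\varepsilon)$.

The edges of $f$ lie on $\partial E$, on finitely many nonzero translates of $\partial E$, and on finitely many translates of $(1+\varepsilon)\partial E$. Each of these other ellipses meets $\partial E$ in at most four points. So $f$ jumps by $1$ across $\partial E$ outside a finite set, and
$$TV_V(f)\ge\operatorname{length}(\partial E\cap V)>0 .$$
This bound does not depend on $\varepsilon$, which completes the proof. ∎

When the gap is large, the failure lies in the data themselves.

### Theorem 2.2

*If $\gamma>2\arcsin a$, there are two nonnegative objects, each consisting of finitely many constant sub-regions with straight edges inside $\Omega$, which have the same data but differ almost everywhere near the origin.*

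**Proof**—The unit vectors $y$ with $|y\cdot\theta|<\cos\alpha$ for all $\theta\in\Theta'$ form a nonempty open subset of $S^1$. It is disjoint from $\Theta'$, so it contains some $y\notin\Theta$. Put $e=y^\perp$. Then $|e\cdot\theta|>a$ on $\Theta'$. As before, there are $0<\kappa<1$ and $\eta>0$ such that $\kappa|e\cdot\theta|>a+2\eta$ for all $\theta\in\Theta$, with finitely many exceptions $\pm\theta_1,\dots,\pm\theta_n$.

For $0<\varepsilon<\min\{\eta,(1-\kappa)/2\}$, let $q(x)=\operatorname{sgn}(x\cdot y)$ on the rectangle
$$Q=\{|x\cdot e|<\kappa,\ |x\cdot y|<\varepsilon\}\subset B_{(1+\kappa)/2},$$
and let $q=0$ elsewhere. Let $\theta\in\Theta$ be non-exceptional and $|s|<a+\eta$. Every point of the line $x\cdot\theta=s$ with $|x\cdot y|\le\varepsilon$ satisfies
$$|x\cdot e|\,|e\cdot\theta|\le|s|+\varepsilon<\kappa|e\cdot\theta| .$$
Thus the line crosses $Q$ from the side $x\cdot y=-\varepsilon$ to the side $x\cdot y=\varepsilon$, and $Rq(\theta,s)=0$.

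Since $\theta_j\ne\pm y$, the vectors in Eq. (14) can be chosen independently of $\varepsilon$ and with $h_j\cdot y>0$. Take $\varepsilon$ so small that $2\varepsilon<h_j\cdot y$ for every $j$. Then the null function $Pq$ equals $q$ on $Q$. The objects $2^n$ and $2^n+Pq$ on $\Omega$ have the required properties. ∎

We can now prove the main result.

### Theorem 2.3

*Let $\Theta$ be any set of views, and let $V\subset B_a$ be nonempty and open. The following statements are equivalent.*

1. *$V\subset C$.*
2. *Every object $f$ that is piecewise constant on $V$ is the unique solution of problem (2) in $L^1(\Omega)$.*

*For $V=B_r$, they hold if and only if $(1-r^2)\cos^2(\gamma/2)\ge1-a^2$. They hold for some $V$ if and only if $\gamma<2\arcsin a$.*

**Proof**—Let $V\subset C$, let $f$ be piecewise constant on $V$, and let $u=f+g$ have the same data as $f$. By Lemmas 2.4 and 2.5, $g$ is analytic in $C$. The measures $Df$ and $\nabla g\,dx$ are therefore mutually singular on $V$. As in Yu and Wang (2009) and Han *et al.* (2009), this gives
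$$TV_V(u)=TV_V(f)+\int_V|\nabla g|\,dx. \tag{15}$$
If $TV_V(u)\le TV_V(f)$, then $g$ is constant on a disk in $V$, so $g=0$ by part 3 of Lemma 2.5. Thus statement 1 implies statement 2. The converse follows from Theorem 2.1, and the remaining assertions from Lemma 2.1. ∎

Having settled the condition on the views, we ask how far the condition on the object can be relaxed. We need a Runge-type density lemma. As in the theory of nonlocal equations (Ghosh *et al.*, 2020), it follows from unique continuation.

### Lemma 2.6

*A distribution $T$ supported in $\overline{B_a}$ that annihilates every null function in $C_c^\infty(\Omega)$ is zero.*

**Proof**—Choose $a<a_1<a_2<1$ and a nonzero $k\in C_c^\infty(a_1^2,a_2^2)$. The radial function $w$ of Eq. (13) is nonzero and supported in $B_{a_2}$, and $Rw=0$ for $|s|\le a_1$. All sufficiently small translates of $w$ are null functions. Hence the smooth, compactly supported function $T*w$ vanishes near the origin. Also,
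$$R(T*w)(\theta,s)=\big\langle T,\ x\mapsto Rw(\theta,s-x\cdot\theta)\big\rangle=0\qquad\text{for }|s|<a_1-a .$$
By Lemma 2.5, $T*w=0$. The Fourier transforms of $T$ and $w$ are entire and their product is zero, so $T=0$. ∎

The vector field in the next theorem is a calibration, of the kind familiar from least gradient problems. It is not required to match the normals of the edges.

### Theorem 2.4

*Let $V\subset C$ be a nonempty open set with Lipschitz boundary, and let $f$ be any object in $BV(V)$. The following statements are equivalent.*

1. *$f$ is a solution of problem (2).*
2. *$f$ is the unique solution of problem (2).*
3. *There is a measurable vector field $z$ on $V$ such that $|z|\le1$ and $z\cdot\nabla f=|\nabla f|$ almost everywhere, and*
$$\int_Vz\cdot\nabla\Phi\,dx=0\quad\text{for all }\Phi\in W^{1,1}(V). \tag{16}$$

**Proof**—Clearly statement 2 implies statement 1. Assume statement 1. Let $\mathcal N\subset L^1(V;\mathbb R^2)$ be the linear space of gradients of null functions in $C_c^\infty(\Omega)$. By Eq. (3), the distance from $\nabla f$ to $\mathcal N$ equals $\|\nabla f\|_{L^1(V)}$. The Hahn–Banach theorem gives a field $z$ with $|z|\le1$ that annihilates $\mathcal N$ and satisfies $\int_Vz\cdot\nabla f=\int_V|\nabla f|$. Hence $z\cdot\nabla f=|\nabla f|$ almost everywhere.

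Apply Lemma 2.6 to the distribution $\Phi\mapsto\int_Vz\cdot\nabla\Phi$. This gives Eq. (16) for $\Phi\in C^\infty(\mathbb R^2)$. Such functions are dense in $W^{1,1}(V)$, so statement 3 holds.

Now assume statement 3, and let $g$ be a null function with $TV_V(f+g)\le TV_V(f)$. We must show that $g=0$. The function $g$ is analytic in $C$ and belongs to $BV(V)$, so $g\in W^{1,1}(V)$. By Eqs. (3) and (16),
$$0\ge TV_V(f+g)-TV_V(f)=\int_V\big(|\nabla f+\nabla g|-z\cdot(\nabla f+\nabla g)\big)\,dx .$$
The integrand is nonnegative, so it vanishes. Since $|z|\le1$, we have almost everywhere
$$\nabla f+\nabla g=|\nabla f+\nabla g|\,z,\qquad\nabla f=|\nabla f|\,z .$$
Where $\nabla g\neq0$, at least one of these two vectors is nonzero. There $|z|=1$, and subtraction shows that $z$ is parallel to $\nabla g$.

Suppose $g\ne0$. By part 3 of Lemma 2.5, $\nabla g(x_0)\ne0$ at some $x_0\in V$. Near $x_0$, the field $\nu=\nabla g/|\nabla g|$ is smooth, and $z=\sigma\nu$ with a measurable sign $\sigma=\pm1$. Choose smooth local coordinates $(\xi_1,\xi_2)$, ranging over a rectangle, in which $\nu=\partial/\partial\xi_1$. Write $dx=J\,d\xi$ with $J>0$.

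Eq. (16) gives $\partial_{\xi_1}(\sigma J)=0$ in the sense of distributions. Hence $J=|\sigma J|$ is independent of $\xi_1$, and
$$\operatorname{div}\nu=J^{-1}\partial_{\xi_1}J=0 .$$
But $\operatorname{div}\nu$ is the curvature of the level curves of $g$. These curves are therefore line segments near $x_0$. By part 2 of Lemma 2.5, $g$ vanishes on each of them. This contradicts $\nabla g(x_0)\ne0$, and statement 2 follows. ∎

We add two remarks. First, Theorem 2.4 has both positive and negative consequences. On a disk $V=B_r\subset C$, the unit angular field $z=x^\perp/|x|$ satisfies Eq. (16). Hence the sum of a piecewise constant image and any nondecreasing Lipschitz function of the polar angle in $[0,2\pi)$ is recovered exactly. In contrast, let $f=f_0+f_1$, with $f_0$ piecewise constant and $f_1\in W^{1,1}(B_r)$ nonconstant. Taking $\Phi=f_1$ in Eq. (16) shows that $f$ is never recovered, however small $f_1$ is. This strengthens Theorem 2.1 of Yu and Wang (2009), which exhibits particular smooth counterexamples.

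Second, Lemma 2.4 does not involve the TV. Uniqueness theorems for interior data with all views therefore carry over to any disk in the core. For example, by Lemma 2.5, a known open sub-region that meets the core determines the whole object, with no 180° scan of that sub-region.

## III. Algorithm Development

The theory says where the TV should be measured. By Eq. (6), penalizing the whole ROI is exact for all piecewise constant objects only if the views are dense. Otherwise the penalty must be confined to the core, although all measured rays are kept as constraints.

Let the views $\theta_1,\theta_2,\dots$ be acquired in sequence, with $\Theta=\{\pm\theta_j\}$ and $\gamma<2\arcsin a$. Suppose that a bound $\|f\|_{L^2}\le\Lambda$ is known. Write $R_ju$ for the restriction of $Ru(\theta_j,\cdot)$ to $(-a,a)$. The reconstruction at stage $n$ is as follows.

1. Choose $r>0$ satisfying Eq. (6). The largest choice is $r=\sqrt{a^2-\sin^2(\gamma/2)}\,/\cos(\gamma/2)$.
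2. Acquire projections $p_{j,n}$ with $\|p_{j,n}-R_jf\|_{L^2(-a,a)}\le\delta_n$ for $1\le j\le n$.
3. Let $u_n$ be any solution of the convex program
$$\min\ TV_{B_r}(u)\quad\text{subject to}\quad\|u\|_{L^2(\Omega)}\le\Lambda,\quad\|R_ju-p_{j,n}\|_{L^2(-a,a)}\le\delta_n\ \ (j\le n). \tag{17}$$

### Theorem 3.1

*In this setting, let $f$ be piecewise constant on $B_r$ or, more generally, let $f\in BV(B_r)$ satisfy statement 3 of Theorem 2.4 with $V=B_r$. Then problem (17) has a solution for every $n$. If $\delta_n\to0$, then $u_n\to f$ weakly in $L^2(\Omega)$ and strongly in $L^1(B_r)$, and $TV_{B_r}(u_n)\to TV_{B_r}(f)$.*

**Proof**—Each $R_j$ is bounded from $L^2(\Omega)$ to $L^2(-a,a)$. The feasible set is therefore weakly compact, and it contains $f$. The TV is weakly lower semicontinuous, being a supremum of continuous linear functionals. So $u_n$ exists, and $TV_{B_r}(u_n)\le TV_{B_r}(f)$.

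Let $u$ be the weak limit of a subsequence. Since $\|R_j(u_n-f)\|\le2\delta_n$ for $n\ge j$, the objects $u$ and $f$ have the same data. Lower semicontinuity gives $TV_{B_r}(u)\le TV_{B_r}(f)$, so $u=f$ by Theorem 2.3 or 2.4. Hence the whole sequence converges weakly to $f$. The compact embedding of $BV(B_r)$ in $L^1(B_r)$ gives strong convergence. Lower semicontinuity and the upper bound give convergence of the total variations. ∎

Step 1 cannot be omitted. If $r\le a$ violates Eq. (6), take $f$ and $u$ from Theorem 2.1, and let $\Lambda$ exceed both of their norms. Then $TV_{B_r}(u_n)\le TV_{B_r}(u)<TV_{B_r}(f)$ for all $n$, so $u_n$ cannot converge to $f$ in $L^1(B_r)$.

For an illustration, take $a=0.6$, which is about the ratio of radii in the simulation of Yu and Wang (2009). The values in Table 1 are computed from Eq. (6). We report no numerical experiments.

**Table 1.** Largest admissible radius for $a=0.6$.

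| Views | $\gamma$ | Largest $r$ |
|---|---|---|
| 180° scan | 0° | 0.600 |
| 150° scan, or six equally spaced accumulation directions | 30° | 0.560 |
| 135° scan, or four such directions | 45° | 0.500 |
| 120° scan, or three such directions | 60° | 0.383 |
| 90° scan, or two such directions | 90° | none (Theorem 2.2) |

## IV. Discussions and Conclusion

Our theorems concern exactness and convergence, and we claim no error rate. Edges that are not tangent to a measured ray cannot be detected stably in general (Quinto, 1993). The continuation in Lemma 2.4 should therefore be expected to amplify noise strongly, as should the recovery outside the ROI.

The geometry is also restricted. We have assumed parallel beams and concentric disks. An off-center circular ROI is covered by enclosing the object in a larger concentric disk, but our condition is then only sufficient. We have not determined the sharp condition for fan beams or for other supports.

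One borderline question remains. At $\gamma=2\arcsin a$, Theorem 2.3 shows that TV minimization fails for some object on every open set $V$, while Theorem 2.2 does not apply. We do not know whether another method can identify all piecewise constant objects in this case.

In conclusion, exact TV based interior reconstruction of a centered disk does not need a 180° scan. For the concentric parallel-beam problem, Theorem 2.3 identifies the sets of views and the penalized regions for which it holds. Theorem 2.4 identifies the recoverable objects on every such region with Lipschitz boundary.
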